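# Limits of distributed no-regret edge offloading against fixed routing tables

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kriouile, Tsilimantos and Giannakas showed that edge nodes which message their neighbors once per slot can match the order of the centralized static regret. Their static benchmark pays for the peak demand in every slot. We ask whether the match survives against the best fixed *routing table*, whose flows scale with the demand. We assume linear costs, uncapacitated links, an oblivious adversary, shared randomness, and splitting fractions chosen before the demand arrives. With $S$ servers behind each base station, the centralized regret per device is $O(\sqrt{T\log S})$. For two base stations and at least $67\ln S$ devices, we prove that messages of $b\le S$ bits force regret $\Omega(\min\{T,S/b\}/\sqrt{\log S})$. When $bT\le S\le T^{O(1)}$, this is $\Omega(T/\sqrt{\log T})$, and we match it with one-bit messages. For one base station, in contrast, one-bit messages give regret $O(\sqrt T\log^4(ST))$ for any number of devices. Randomness is necessary: deterministic algorithms have linear regret on a network with one base station and $O(b)$ nodes.

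**Index Terms—** Online learning, edge computing, resource allocation, communication complexity, lower bounds.

## I. Introduction

### A. Motivation

In an edge network, devices offload tasks through base stations (BSs) to servers, and no node observes all demands and costs. Kriouile, Tsilimantos and Giannakas [1] showed that little communication is needed to run such a network. With one message per neighbor per slot, their algorithm has static regret $O(T^{1/2})$ and cumulative constraint violation, or *fit*, $O(T^{3/4})$.

Their experiments also expose a weakness of the benchmark. A fixed allocation must be feasible in every slot, so a single demand spike raises its cost over the whole horizon. Their dynamic regret bound avoids this, but it is sublinear only when the per-slot optimum moves slowly.

A natural intermediate benchmark fixes proportions instead of amounts. Each node splits whatever it receives in fixed fractions, as in Gallager's routing model [2]. This leads to the question:

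> *Can nodes with limited communication compete with the best fixed routing table as well as a central controller can?*

In networks with many servers, the answer changes between one BS and two.

### B. Related Work

Two lines of work bear on the question. The first concerns *benchmarks under time-varying constraints*. For centralized algorithms with $O(\sqrt T)$ static regret, the fit has been reduced to $O(\sqrt T\log T)$ [3], and to $O(\sqrt T)$ in fixed dimension [4]. These results keep the always-feasible benchmark. The dynamic bounds of [5] become linear when the comparator moves by a constant in every slot. A routing table can also be viewed as a policy of a Markov decision process. With fixed dynamics, one learner per state suffices [6]. With adversarial dynamics, the obstacles identified in [7] are computational, whereas ours concern communication.

The second line studies *online learning with limited communication*, and includes lower bounds [8]–[10]. There, the agents learn a common decision from losses observed elsewhere. Here each node chooses only its own fractions, and under constant demand one bit per slot already attains the centralized rate. We know of no earlier communication bounds for routing tables under varying demand.

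Our proofs borrow several ideas. The reduction from set disjointness follows the lower bounds for combinatorial auctions in [11], [12]. The one-BS algorithm combines multilevel Monte Carlo [13], recursive reduction of the loss range [14], and the observation that getting the better of two experts makes regret independent of the horizon [15]. The two-BS algorithms use exhaustive guessing on a sample [16] and rejection sampling of exponential weights [17]. Delays are handled by interleaving copies [18].

### C. Contributions and Structure

All results are for linear costs, uncapacitated links and an oblivious adversary.

**(C.1)** With two BSs, $S$ servers behind each, and at least $67\ln S$ devices, we show that messages of $b$ bits force nearly linear regret until $T\approx S/b$. For $bT\le S\le T^{O(1)}$, the minimax regret is $\Theta(T/\sqrt{\log T})$, against $O(\sqrt{T\log T})$ for a central controller.

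**(C.2)** With one BS, we attain the centralized regret up to logarithmic factors, using one-bit messages and shared randomness. We also show that deterministic algorithms with $b$-bit messages have linear regret on a fixed network of size $O(b)$.

Section II gives the model and Section III the results, which Section IV compares. Section V concludes, and the appendices contain the proofs.

## II. Problem Setup

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\Lambda=\ln(ST)$, where $S,T\ge2$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $C$ may change from line to line.

### A. Topology and Computational Requests

There are $D$ devices and $B\in\{1,2\}$ *cells*. Each cell consists of:

- a BS, linked to every device;
- an edge server, called the *gateway*, joined to the BS by a *backhaul* link;
- $S$ further servers, linked to the gateway.

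This is the architecture of [1] on a sparse connectivity graph.

In slot $t$, device $d$ has demand $r_d^t$ and local unit cost $a_d^t$. Serving one unit at server $j$ of cell $i$ costs $c_{ij}^t$. All these numbers lie in $[0,1]$ and are fixed in advance by an adversary who knows the algorithm. At the end of the slot, device $d$ observes $(r_d^t,a_d^t)$ and gateway $i$ observes $\mathbf c_i^t=(c_{ij}^t)_{j\in[S]}$.

### B. Distributed Control Variables

At the start of each slot, device $d$ chooses a probability vector $\boldsymbol\phi_d$ on $\{0,\dots,B\}$, where $0$ means local processing. Gateway $i$ chooses a probability vector $\boldsymbol\psi_i$ on $[S]$. Together these form a *routing table* $\pi$. Traffic is split in these proportions, so flow conservation holds exactly and the fit is zero.

As in [1], decisions precede the demand, and a node does not distinguish traffic by its origin. Unlike in [1], the decisions are fractions. This change is needed even for a central controller. If a single demand is a fair coin and all unit costs are $1$, reserving an amount $x\le 1$ costs $x$ and leaves $(1-x)/2$ unserved on average. A table serves everything at average cost $1/2$.

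### C. Performance Objectives

The cost per device in slot $t$ is
$$
f^t(\pi)=\frac1D\sum_{d=1}^D r_d^t\Big(\phi_{d0}\,a_d^t+\sum_{i=1}^B\phi_{di}\,\langle\boldsymbol\psi_i,\mathbf c_i^t\rangle\Big).
$$
It is linear in each node's vector separately. Hence some best table in hindsight is *pure*, meaning that every node uses a single option.

### D. Exchange of Information

At the start of each slot, every link carries a message of $b\ge1$ bits in each direction. A node's messages and decisions depend only on what it observed and received in earlier slots. The nodes know $T$ and the topology. They share a random string, unless the algorithm is called deterministic.

## III. Regret Formulation and Main Results

### A. Preliminaries

**Definition 1 (Table Regret).** For an algorithm that plays $\pi^1,\dots,\pi^T$,
$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tf^t(\pi^t)-\min_\pi\sum_{t=1}^Tf^t(\pi).
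$$

**Remark 1.** Take a fixed allocation that is feasible in every slot, in the sense of [1]. Its proportions define a table whose flows never exceed that allocation. Our benchmark therefore costs no more than the static one, and the two coincide when demands are constant.

We use the Hedge algorithm [19]. For $N$ options and $n$ steps with losses in $[0,1]$, it weights each option by $\exp(-\eta\cdot\text{past loss})$. Its regret is at most $(\ln N)/\eta+\eta n/8$, which equals $\sqrt{(n/2)\ln N}$ for the best $\eta$.

### B. Decomposition Across the Agents

**Proposition 1.** *Regret $O(\sqrt{T\ln S})$ is achievable (a) by a central controller, and (b) by a distributed algorithm with $b=1$ when each demand $r_d^t$ is constant in $t$.*

*Proof:* See Appendix A.

In part (b), each gateway learns its cheapest server and reports a price. With varying demand, the cheapest server depends on when traffic arrives, and hence on which devices use the cell. The gateway must then compete under the benchmark's inflow, which it does not observe.

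### C. Lower Bounds

**Theorem 1.** *Let $B=2$, $D\ge67\ln S$ and $b\le S$. For every distributed algorithm there is an input on which*
$$
\mathrm{Reg}(T)=\Omega\Big(\frac{\min\{T,\;S/b\}}{\sqrt{\ln S}}\Big).
$$

*Proof:* See Appendix B.

In the hard instance, each usable server is cheap when a particular set of devices tends to be busy. A good table needs two servers, one per cell, whose sets are complementary. Finding them amounts to solving set disjointness.

**Remark 2.** The proof restricts only one backhaul link, and it allows every node to see all past demands. It also applies when each BS is merged with its gateway. The cut then has $D$ links, so $b$ is replaced by $Db$.

**Theorem 2.** *There is an absolute integer $C_0$ such that the following holds for $B=1$ and $D=S=C_0b$. For all sufficiently large $T$ (depending on $b$), every deterministic distributed algorithm has an input on which $\mathrm{Reg}(T)\ge T/(20C_0b)$.*

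*Proof:* See Appendix C.

The algorithm of [1] is deterministic. Theorem 2 rules out extending it to routing tables while keeping it deterministic with messages of a fixed precision.

### D. Distributed Algorithm

We describe algorithms as *round protocols*. In a round protocol all inputs are binary, and BS 1 sees the devices' data and makes their choices. Between two rounds, it exchanges at most $m$ bits with the gateways on a fixed schedule. Lemma 1 in Appendix D turns any such protocol into an algorithm with $b=1$.

Let $B=1$ and drop the cell index. The *saving* of a table is the cost of all-local processing minus the cost of the table. Put $g_{dj}^t=r_d^t(a_d^t-c_j^t)\in[-1,1]$. On an interval $I$, the best saving attainable with server $j$ is
$$
F_j(I)=\frac1D\sum_{d=1}^D\Big[\sum_{t\in I}g_{dj}^t\Big]^+ .
$$
This quantity is subadditive over disjoint intervals. The algorithm has two building blocks.

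- A **trial** of server $j$ on $I$. The gateway reports $c_j^t$ after each round. For each device, the BS runs Hedge between local processing and server $j$. The resulting tables, whether or not they are played, have total saving at least $F_j(I)-\sqrt{|I|}$.
- A **sketch** of $I$. This is a message of $O(|I|\Lambda)$ bits from the BS. From it, the gateway computes estimates $\hat F_j(I)$ of all $S$ values, with error $O(\Lambda\sqrt{|I|})$ with high probability (Lemma 2).

Strategy $\mathcal A_h$ runs for $k^h$ rounds. In each round it proposes a distribution over its running trials and the all-local table. Its saving is the mean saving under this distribution, which the BS can compute. Strategy $\mathcal A_0$ proposes the all-local table. The parameters $k$ and $\rho_h$ are set in Appendix D.

**Algorithm 1: Strategy $\mathcal A_{h+1}$**

Split the interval into blocks $I_1,\dots,I_k$ of length $k^h$. For $s=1,\dots,k$:

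1. The gateway draws $J_s,J_s'$ independently from $p_s(j)\propto2^{X_{s-2}(j)+X_{s-4}(j)+\cdots}$, where $X_s=0$ for $s\le0$.
2. On $I_s$, run a fresh copy of $\mathcal A_h$ and trials of $J_s$ and $J_s'$. The BS mixes these three proposals with Hedge.
3. During $I_{s+1}$, if $s<k$, the BS sends the sketch of $I_s$. It also sends the saving $V_s$ of that copy of $\mathcal A_h$, rounded to an integer $\hat V_s$.
4. The gateway sets $X_s(j)=\min\{1,[\hat F_j(I_s)-\hat V_s]^+/\rho_h\}$.

Only the top level is played. In each round, the BS samples from the top-level proposal and tells the gateway which trial to follow.

### E. Performance Guarantees

**Theorem 3.** *For $B=1$, $b=1$ and every $D$, there is a distributed algorithm with $\mathrm{Reg}(T)=O(\Lambda^4\sqrt T)$ on every input.*

*Proof:* See Appendix D.

**Theorem 4.** *For $B=2$, $b=1$ and every $D$, each of the following regret bounds is achieved on every input by some distributed algorithm:*

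*(i)* $O\big(T/\sqrt{\ln T}+T^{5/8}\sqrt{\ln S}\big)$;

*(ii)* $O\big(\sqrt{ST\ln S}\big)$;

*(iii)* $O\big(D^2\Lambda^3(S+\sqrt T)\big)$.

*Proof:* See Appendix E.

## IV. Performance Comparison

**Many servers.** Fix $\alpha\ge1$, and let $bT\le S\le T^\alpha$ and $D\ge67\ln S$. The minimax table regret is as follows, with constants depending on $\alpha$.

| Setting | Regret | Source |
|---|---|---|
| Centralized | $O(\sqrt{T\log T})$ | Proposition 1(a) |
| Distributed, constant demands | $O(\sqrt{T\log T})$ | Proposition 1(b) |
| Distributed, one cell | $O(\sqrt T\log^4T)$ | Theorem 3 |
| Distributed, two cells | $\Theta(T/\sqrt{\log T})$ | Theorems 1 and 4(i) |

Throughout this range, longer messages improve the two-cell regret by at most a constant factor over one-bit messages.

**All horizons.** Every algorithm has regret $\Omega(\sqrt T)$, by the standard two-expert bound [19]: take unit demands, a common fair coin $a^t$, and server costs $1-a^t$. So Theorem 3 is tight up to logarithmic factors. For two cells with $b=1$ and $D=\lceil67\ln S\rceil$, Theorems 1 and 4(iii) then give minimax regret $\min\{T,S+\sqrt T\}$ at every horizon, up to powers of $\Lambda$.

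## V. Conclusions

For linear costs and uncapacitated links, the match between distributed and centralized regret found in [1] extends to routing tables in one cell, given shared randomness and up to logarithmic factors. With two cells it fails on a broad range of horizons: the regret stays nearly linear until a backhaul has carried about one bit per server.

Theorem 1 relies on two features of the model of [1], namely that decisions precede the demand and that traffic is aggregated. It does not exclude $O(\sqrt T)$ regret for randomized algorithms on a fixed network, which Theorem 4(ii) provides. For two cells with many devices and $T\gg S$, the rate at $b=1$ remains open between $S+\sqrt T$ and $\sqrt{ST}$, up to logarithmic factors.

## Appendix A: Proof of Proposition 1

(a) For each choice $(j_i)_{i\le B}$ of servers, run one Hedge per device on the losses $r_d^ta_d^t$ and $r_d^tc_{ij_i}^t$. This gives a sequence of tables whose cost is within $O(\sqrt T)$ of the best table using those servers. Sampling among these $S^B$ sequences with Hedge adds $O(\sqrt{T\ln S})$.

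(b) Gateway $i$ runs Hedge on the vectors $\mathbf c_i^t$. Its price $p_i^t=\langle\boldsymbol\psi_i^t,\mathbf c_i^t\rangle$ satisfies
$$
\sum_tp_i^t\le\min_j\sum_tc_{ij}^t+O(\sqrt{T\ln S}).
$$
It sends an independent random bit of mean $p_i^t$, which the devices can use from slot $t+3$. Each device runs three interleaved copies of Hedge on its local cost and these bits. Its expected cost is at most $r_d\min\{\sum_ta_d^t,\min_i\sum_tp_i^t\}+O(\sqrt T)$. Combining the two bounds and averaging over $d$ proves the claim. ∎

## Appendix B: Proof of Theorem 1

We use the following result [20], [21]. Two parties hold sets $U_1,U_2\subseteq[S]$ with $|U_1\cap U_2|\le1$. Every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(S)$ bits.

One slot already forces regret $1/2$: take unit demands, a common fair coin $a$, and server costs $1-a$, with zero demand afterwards. We may therefore assume that $S/b$ exceeds a large absolute constant. Let $T_0=\min\{T,\lfloor\epsilon S/b\rfloor\}$ for a small absolute $\epsilon>0$. All demands after slot $T_0$ are zero.

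### A. The instance

Let $\nu$ be the least odd integer with $\nu\ge64\ln S$, so that $\nu\le67\ln S\le D$. There are vectors $\mathbf z^1,\dots,\mathbf z^S\in\{\pm1\}^\nu$ such that
$$
\big|\{\ell:\ z^j_\ell=-1,\ z^{j'}_\ell=+1\}\big|\ge\nu/8\qquad\text{for all }j\ne j'. \tag{1}
$$
Indeed, for uniformly random vectors, Hoeffding's inequality bounds the failure probability of each ordered pair by $e^{-\nu/32}\le S^{-2}$.

Form $\nu$ groups of $\lfloor D/\nu\rfloor$ devices. They contain at least half of the devices, and the remaining devices have no demand. In each slot $t\le T_0$, draw an independent uniform $\boldsymbol\xi^t\in\{\pm1\}^\nu$. Each device in group $\ell$ has demand $(1+\xi_\ell^t)/2$ and local cost $1$. Given $U_1,U_2$, set
$$
c_{1j}^t=\mathbf 1\{\langle\mathbf z^j,\boldsymbol\xi^t\rangle<0\}\ \ (j\in U_1),\qquad
c_{2j}^t=\mathbf 1\{\langle\mathbf z^j,\boldsymbol\xi^t\rangle>0\}\ \ (j\in U_2).
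$$
All other servers have cost $1$.

### B. Expected cost of a table

Let $\gamma=\mathbb E|\sum_\ell\xi_\ell|/\nu$. Khintchine's inequality gives $(3\nu)^{-1/2}\le\gamma\le1$. By symmetry, $\mathbb E[\xi_\ell\operatorname{sgn}\langle\mathbf z,\boldsymbol\xi\rangle]=\gamma z_\ell$. The expected cost of a device in group $\ell$ is therefore:

- $(1-\gamma z_\ell^j)/4$ at server $j\in U_1$ of cell 1;
- $(1+\gamma z_\ell^j)/4$ at server $j\in U_2$ of cell 2;
- $1/2\ge(1+\gamma)/4$ for every other option.

Call an option *cheap* if its expected cost is $(1-\gamma)/4$. Every other option costs at least $\gamma/2$ more.

Suppose $U_1\cap U_2=\{j^*\}$. Under the server pair $(j^*,j^*)$, every group has a cheap option. Let $\pi^*$ be the table that uses these options. Under any other pair $(j,j')$, at least $\nu/8$ groups have no cheap option:

- If $j\ne j'$, this is (1).
- If $j=j'\ne j^*$, one of the two servers has constant cost $1$, and (1) implies that $\mathbf z^j$ has at least $\nu/8$ entries of each sign.

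These groups contain at least $D/16$ devices. The table $\pi^t$ is independent of $\boldsymbol\xi^t$, so multilinearity gives
$$
\mathbb E\big[f^t(\pi^t)-f^t(\pi^*)\big]\ge\frac\gamma{32}\Big(1-\mathbb E\big[\psi^t_{1j^*}\psi^t_{2j^*}\big]\Big). \tag{2}
$$

### C. The reduction

Suppose the regret is at most $\gamma T_0/64$ on every input. Summing (2) shows that, whenever $U_1\cap U_2=\{j^*\}$,
$$
\frac1{T_0}\sum_{t\le T_0}\mathbb E\,\psi^t_{2j^*}\ge\frac12 .
$$

The two parties generate the $\boldsymbol\xi^t$ and the algorithm's randomness from public coins. The holder of $U_2$ simulates gateway 2 and its servers, and the holder of $U_1$ simulates all other nodes. This takes $2bT_0$ bits. The holder of $U_2$ then picks a uniform $t\le T_0$, draws $j\sim\boldsymbol\psi_2^t$, and sends $j$ together with a bit saying whether $j\in U_2$.

The parties run this procedure twice independently, and report an intersection only if they find a common element. They never err on disjoint sets, and otherwise err with probability at most $1/4$. They exchange at most $4\epsilon S+O(\log S)$ bits, which is impossible for small $\epsilon$ and large $S$.

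Hence some input has regret above $\gamma T_0/64$, as claimed. ∎

## Appendix C: Proof of Theorem 2

Let $N=D=S=C_0b$ and set all local costs to $1/2$. An input is a pair of matrices $\mathbf r,\mathbf c\in\{0,1\}^{N\times T}$. The algorithm's saving in slot $t$ is $u_tv_t$, where
$$
u_t=\frac1N\sum_d\phi_{d1}^tr_d^t\in[0,1],\qquad v_t=\frac12-\langle\boldsymbol\psi^t,\mathbf c^t\rangle\in\Big[-\frac12,\frac12\Big].
$$

### A. A large product set on which the algorithm saves little

For a uniformly random input, the terms $u_tv_t$ are martingale differences, so their sum has mean zero and variance at most $T/4$. Call an input *good* if this sum is at most $\sqrt T$ and every row of $\mathbf r$ has at least $0.4T$ ones. By Chebyshev's and Hoeffding's inequalities, at least half of all inputs are good when $T$ is large.

Let $\delta=1/(50N)$. Label each input by its backhaul transcript and by all the integers $\lfloor u_t/\delta\rfloor$ and $\lfloor(v_t+\frac12)/\delta\rfloor$. There are at most $2^{\beta T}$ labels, where $\beta=2b+2\log_2(50N+1)$.

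The inputs with a given transcript form a product set. Given the transcript, $u_t$ depends only on $\mathbf r$ and $v_t$ only on $\mathbf c$. So the inputs with a given label also form a product set.

Choose a label whose good inputs have probability at least $2^{-\beta T-1}$. Let $\mathcal X\times\mathcal Y$ be its product set, after deleting from $\mathcal X$ every matrix that has a row with fewer than $0.4T$ ones. Both factors have density at least $2^{-\beta T-1}$. Every input in $\mathcal X\times\mathcal Y$ shares its label with a good input, so on this set the algorithm saves at most $\sqrt T+2\delta T$.

### B. An input in this set on which a table saves much more

A set of matrices lies in the product of its row projections. Hence some row $d$ of $\mathcal X$, and some row $j$ of $\mathcal Y$, have projections of density at least $2^{-(\beta T+1)/N}$. This is at least $e^{-T/200}$ if $C_0$ is large enough.

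Let $A\subseteq\{0,1\}^T$ have density at least $e^{-T/200}$, and let $M$ be the mean Hamming distance from a uniform point to $A$. The bounded differences inequality gives $e^{-T/200}\le e^{-2M^2/T}$, so $M\le T/20$. By the triangle inequality, any two such sets contain points at distance at most $T/10$.

Apply this to the projection of $\mathcal X$ and the bitwise complement of the projection of $\mathcal Y$. We obtain an input in $\mathcal X\times\mathcal Y$ with $c_j^t=1-r_d^t$ in all but at most $T/10$ slots. The table that offloads only device $d$, to server $j$, saves
$$
\frac1N\sum_tr_d^t\Big(\frac12-c_j^t\Big)\ge\frac{0.2T-0.1T}{N}.
$$
The regret is thus at least $0.06\,T/N-\sqrt T$, which exceeds $T/(20N)$ for large $T$. ∎

## Appendix D: Proof of Theorem 3

Set $\delta=(ST)^{-3}$. We first prove three lemmas.

**Lemma 1.** *Let $B\in\{1,2\}$. Suppose a round protocol exchanges $m\ge1$ bits between rounds, and has expected regret at most $R$ on every binary input of $n$ rounds. There is an integer $\mu=\Theta(m)$, depending only on $m$, such that for $T\le2\mu n$ some distributed algorithm with $b=1$ has regret at most $2\mu R$.*

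*Proof:* Pad the horizon with zero demands and split it into $2n$ frames of $\mu$ slots. Two copies of the protocol take alternate frames. A copy holds its table fixed throughout its frame.

The copy's input for that round comes from one uniformly random slot of the frame, chosen with shared randomness. Each number observed in that slot is replaced by an independent bit with the same mean. The copy then communicates during the next frame, as follows.

- Each device sends its two bits to BS 1.
- BS 1 and the gateways exchange their $m$ bits. Bits to or from gateway 2 are relayed through device 1 and BS 2.
- BS 1 draws an option from $\boldsymbol\phi_d$ for each device $d$ and sends it.

This takes $O(m)$ slots. The first table of each copy depends only on shared randomness and needs no messages.

Conditioned on the sampled slots and the rounding, each copy faces a fixed binary input, so its expected regret against the true best table is at most $R$. A frame's table is independent of that frame's sample and rounding. By multilinearity, its expected cost in the frame is $\mu$ times its expected cost in the round. The same holds for the benchmark. ∎

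**Lemma 2.** *Let $|I|=L\le T$. Using shared randomness, the BS can send $O(L\Lambda)$ bits from which the gateway computes estimates with*
$$
\max_j|\hat F_j(I)-F_j(I)|\le C\Lambda\sqrt L
$$
*with probability at least $1-\delta$.*

*Proof:* Let $q=\lceil\log_2L\rceil$. A *level-$\ell$ sample* consists of a uniform device $d$ and independent uniform rounds $\tau_1,\dots,\tau_{2^\ell}\in I$. Define
$$
Y_j^{\ell}=\Big[\frac L{2^\ell}\sum_{e=1}^{2^\ell}g_{dj}^{\tau_e}\Big]^+ .
$$
Let $Y_j^{\ell-1}$ be the corresponding expression for the first half of these rounds, with $Y_j^{-1}=0$.

For $\ell=0,\dots,q$, take $2^{q-\ell}$ independent level-$\ell$ samples. The BS sends the bits $r_d^\tau,a_d^\tau$ for all sampled pairs, which is $2(q+1)2^q=O(L\Lambda)$ bits. The gateway averages $Y_j^\ell-Y_j^{\ell-1}$ within each level, and sums over the levels to obtain $\hat F_j$.

The expectations telescope to $\mathbb EY_j^q$. Since $[\cdot]^+$ is 1-Lipschitz, the bias is at most $L2^{-q/2}\le\sqrt L$.

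For $\ell\ge1$, the same Lipschitz property gives
$$
|Y_j^\ell-Y_j^{\ell-1}|\le\frac L{2^\ell}\Big|\sum_{e>2^{\ell-1}}g_{dj}^{\tau_e}-\sum_{e\le2^{\ell-1}}g_{dj}^{\tau_e}\Big| .
$$
Given $d$, the expression inside the absolute value on the right has mean zero and consists of $2^\ell$ independent bounded terms. By Hoeffding's inequality, $Y_j^\ell-Y_j^{\ell-1}$ is therefore sub-Gaussian with parameter $CL2^{-\ell/2}$ after centering. This also holds for $\ell=0$, by boundedness.

Each level's average thus has parameter $CL2^{-q/2}\le C\sqrt L$. The levels are independent, so their sum has parameter $C\sqrt{L(q+1)}$. A union bound over $j$ finishes the proof. ∎

**Lemma 3.** *For any $X:[S]\to[0,1]$ and i.i.d. indices $J,J',J''$,*
$$
\mathbb E\,2^{X(J'')-\max\{X(J),X(J')\}}\le1 .
$$

*Proof:* Condition on the three sorted values $x_1\le x_2\le x_3$, and put $y=2^{x_3-x_2}\in[1,2]$. By exchangeability, the conditional mean is
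$$
\tfrac13\big(2^{x_3-x_2}+2^{x_2-x_3}+2^{x_1-x_3}\big)\le\tfrac13(y+2/y)\le1 .\qquad∎
$$

### A. The recursion

Set $\lambda=2\log_2(S/\delta)=O(\Lambda)$ and $k=\lceil4\lambda^2\rceil$. For a large absolute constant $C_1$, define
$$
\rho_0=1,\qquad\rho_{h+1}=\lambda\rho_h+C_1k\Lambda\,k^{h/2}. \tag{3}
$$
For $n\le T$ rounds, run $\mathcal A_H$ with $H$ minimal such that $k^H\ge n$, padding with zero demands.

Consider one run of $\mathcal A_{h+1}$ on an interval $I$. For the analysis, define $X_s$ on every block, whether or not its sketch is sent. The $X_s$ are independent of this run's draws $J_s,J_s'$, so we condition on them. Write $M_s=\max\{X_s(J_s),X_s(J_s')\}$.

Along the blocks of one parity, consider the process $\sum_j2^{\sum_s(X_s(j)-M_s)}$. It starts at $S$, and block $s$ multiplies it by $\sum_jp_s(j)2^{X_s(j)-M_s}$. By Lemma 3 it is a supermartingale. Applying Markov's inequality to both parities gives, with probability at least $1-2\delta$,
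$$
\max_j\sum_{s=1}^k\big(X_s(j)-M_s\big)\le\lambda. \tag{4}
$$

There are at most $2k^H\le2kn$ intervals over all levels. So (4) and the conclusion of Lemma 2 hold wherever they are used, except with probability at most $6kn\delta$. The exceptional event contributes $O(kn^2\delta)=O(1)$ to the expected regret.

Outside this event, we claim that every run of $\mathcal A_h$ saves at least $\max_jF_j-\rho_h$ on its interval. This is clear for $h=0$. Assume it for $h$, and put $L=k^h$ and $E_s(j)=[F_j(I_s)-V_s]^+$. Then $E_s(j)\le\rho_h$, so Lemma 2 gives
$$
|\rho_hX_s(j)-E_s(j)|\le C\Lambda\sqrt L. \tag{5}
$$
By the guarantees of the trials and of the three-way Hedge, the saving of $\mathcal A_{h+1}$ on $I_s$ is at least
$$
V_s+\max\{E_s(J_s),E_s(J_s')\}-C\sqrt L\ \ge\ V_s+\rho_hM_s-C\Lambda\sqrt L .
$$
On the other hand, subadditivity and (5) give
$$
F_j(I)\le\sum_s\big(V_s+E_s(j)\big)\le\sum_s\big(V_s+\rho_hX_s(j)\big)+Ck\Lambda\sqrt L .
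$$
Subtracting and using (4) bounds the regret by $\lambda\rho_h+Ck\Lambda\sqrt L$. This $C$ does not depend on $C_1$, so the claim follows for $C_1\ge C$.

### B. Regret and communication

Since $\lambda\le\sqrt k/2$, recursion (3) gives
$$
\frac{\rho_{h+1}}{k^{(h+1)/2}}\le\frac12\cdot\frac{\rho_h}{k^{h/2}}+C_1\sqrt k\,\Lambda .
$$
Hence $\rho_H=O(\Lambda^2k^{H/2})=O(\Lambda^3\sqrt n)$. Sampling the played table from the top-level proposal preserves the expected saving.

Each of the $H=O(\Lambda)$ levels uses $O(\Lambda)$ bits per round, so we may take $m=\Theta(\Lambda^2)$. If $T\ge2\mu$, Lemma 1 with $n=\lceil T/(2\mu)\rceil$ gives regret $O(\Lambda^3\sqrt{\mu T})=O(\Lambda^4\sqrt T)$. Otherwise the regret is at most $T\le\sqrt{2\mu T}$. ∎

## Appendix E: Proof of Theorem 4

In each part we give a round protocol and apply Lemma 1. "The BS" means BS 1.

### A. Bound (i)

Let $K=\lceil\frac18\log_2T\rceil$, and let $n$ be a multiple of $K$. Split the rounds into $K$ equal segments, and draw an independent uniform round $\tau_\kappa$ from each segment $\kappa$.

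A *guess* is a string $\theta=(\theta_{\kappa1},\theta_{\kappa2})_{\kappa\le K}\in\{0,1\}^{2K}$. Under guess $\theta$, device $d$ runs a $K$-step Hedge. It holds its distribution $\boldsymbol\phi_d^\theta$ fixed during segment $\kappa$, and then updates it with the loss vector
$$
r_d^{\tau_\kappa}\,\big(a_d^{\tau_\kappa},\ \theta_{\kappa1},\ \theta_{\kappa2}\big).
$$
The BS can compute these distributions for all $4^K$ guesses without hearing from the gateways.

Let a best pure table use servers $j_1,j_2$, and define $\theta^*_{\kappa i}=c_{ij_i}^{\tau_\kappa}$. In segment $\kappa$, the distribution $\boldsymbol\phi_d^{\theta^*}$ is independent of $\tau_\kappa$. With servers $j_1,j_2$, its expected cost on the segment is therefore $n/K$ times its expected cost at $\tau_\kappa$. By the Hedge bound, playing $\boldsymbol\phi^{\theta^*}$ with these servers has expected regret $O(n/\sqrt K)$.

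It remains to learn the servers and the guess. For each $\theta$ and $i$, the protocol does the following in every round.

- Gateway $i$ draws a server from a Hedge instance dedicated to $\theta$, and reports that server's cost after the round.
- The BS sends an independent bit $w$ with mean $\frac1D\sum_dr_d^t\phi_{di}^\theta$.
- The gateway updates the instance with the losses $w\,c_{ij}^t$.

Each guess now defines a sequence of tables whose costs the BS knows. The BS samples among these sequences with Hedge and announces its choice. In total, $m=O(4^K)$.

Condition on the $\tau_\kappa$, which fixes $\theta^*$. The bits $w$ are unbiased and independent of the current server draws. So the gateways' instances for $\theta^*$ add $O(\sqrt{n\ln S})$ to the expected regret, and the choice among guesses adds $O(\sqrt{nK})$.

Take $n=K\lceil T/(2\mu K)\rceil$. Then $\mu n=O(T)$, and Lemma 1 gives regret
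$$
O\Big(\frac T{\sqrt K}+2^K\sqrt{T(K+\ln S)}\Big)=O\Big(\frac T{\sqrt{\ln T}}+T^{5/8}\sqrt{\ln S}\Big).
$$

### B. Bound (ii)

The gateways forward all their costs, and the BS runs the algorithm of Proposition 1(a). Here $m=\Theta(S)$. If $T\ge2\mu$, Lemma 1 with $n=\lceil T/(2\mu)\rceil$ gives regret $O(\sqrt{ST\ln S})$. Otherwise the regret is at most $T=O(\sqrt{ST})$.

### C. Bound (iii)

Take $n=T$. We simulate Hedge on all $3^DS^2$ pure tables with $\eta=\min\{1/S,1/\sqrt n\}$.

The BS forwards all demands to the gateways. Split the rounds into blocks of length $S$. During each block, the gateways send the sums $\sum_tr_d^tc_{ij}^t$ over the previous block, for all $d$ and $j$.

At the start of block $s$, the BS thus knows the Hedge distribution as of the end of block $s-2$ (the uniform distribution if $s\le2$). It draws $\lceil8\ln T\rceil$ independent candidate tables from this distribution and announces their servers. For those servers, the gateways at once send the sums for block $s-1$, and then report the costs after each round. All of this fits in $m=O(D\Lambda^2)$ bits per round.

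In each round, the BS accepts each candidate independently with probability $e^{-\eta x}$, where $x\le2S$ is the candidate's cost since the end of block $s-2$. It plays the first accepted candidate, or an arbitrary table if there is none.

Each acceptance probability is at least $e^{-2}$, so all candidates are rejected with probability at most $1/T$. Conditioned on some acceptance, the played table has exactly the current Hedge distribution. The expected regret over the rounds is therefore at most
$$
\frac{\ln(3^DS^2)}\eta+\frac{\eta n}8+1=O\big(D\Lambda(S+\sqrt T)\big).
$$
Lemma 1 multiplies this by $O(D\Lambda^2)$, which gives (iii). ∎
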